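# The complexity of decentralized state inference and fault diagnosis/prediction over hereditary classes of observation architectures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a decentralized discrete-event system, several local observers watch one finite-state automaton. At least one of them has to determine the state (*co-detectability*), detect a fault (*co-diagnosability*), or foresee it (*co-predictability*). Zhang verified all three properties in PSPACE by one method and proved that co-detectability is coNP-hard. In this paper, we determine when these bounds can be improved, in terms of the *architecture*, which records the sets of observers that share information.

For every nontrivial hereditary class of architectures, we prove that co-detectability is NL-, coNP-, or PSPACE-complete, and that the other two properties are NL- or PSPACE-complete. The two classifications cross. For nested observers, co-detectability is coNP-complete while the other two are NL-complete. For observers with pairwise disjoint event sets, co-detectability is coNP-complete while the other two are PSPACE-complete.

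The boundary between coNP and PSPACE is given by the *connected width* $c$, the largest number of pairwise incomparable observers that are connected through shared information. A co-detectable system with $n$ states and $L$ observers has delay at most $(L+2)n^{c+1}$, and the exponent is attained for every $c$.

## 1 Background

### 1.1 State inference

A discrete-event system is strongly detectable if, after a bounded number of outputs, the observation always determines the current state [16]. Zhang [17] introduced a decentralized version, co-detectability. Each local observer sees some of the events. Along every infinite run, some observer must know the state from its $k$-th output onwards, where $k$ does not depend on the run.

### 1.2 Fault diagnosis/prediction

Co-diagnosability [6] asks that every fault be noticed by some observer within a bounded number of events. Co-predictability [11] asks that some observer announce the fault beforehand. In both properties the delay is measured in events of the system. In co-detectability each observer measures it in its own outputs.

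### 1.3 Literature review and the role of the architecture

With one observer, the three properties are NL-complete [2, 12, 17]. With arbitrarily many, Cassez [3] proved that co-diagnosability is PSPACE-complete, as had been shown for co-observability in [15]. Zhang [17] treated all three properties by concurrent composition. He proved that co-predictability is PSPACE-complete and that co-detectability is coNP-hard and in PSPACE. He also pointed out that counting outputs makes co-detectability the most difficult of the three to handle. Hardness is known for detectability of modular systems as well [13], but there the plant is given succinctly as a product.

The reductions in [3, 17] choose the observers freely and let them share many events. They do not tell us what happens when, for example, each site has its own sensors. We study all such restrictions at once.

Two simple observations limit the complexity of co-detectability. An observer is uncertain about the state whenever a better informed observer is. An observer that misses a change of state is uncertain at that moment. We will show that each part of a run can therefore be pumped while tracking only a few observers, although which observers these are changes along the run.

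Several of our tools come from earlier work. Giving each observer a branch of the automaton that only it fails to recognize is the idea of Cassez [3], also used in [17]. Spreading a Turing tape over many automata goes back to Kozen [10]. Making several counts large at once is a simultaneous unboundedness problem (cf. [5]). Our Ramsey arguments are in the spirit of [1].

### 1.4 Contributions

An architecture has three parameters $c\le w\le \mathrm{sz}$, defined in Section 2.2. The *size* $\mathrm{sz}$ counts inequivalent observers, the *width* $w$ counts pairwise incomparable ones, and the *connected width* $c$ counts pairwise incomparable ones that form a connected set.

1. We classify the three verification problems over every nontrivial hereditary class of architectures (Table 1). In particular, unless NP = PSPACE, co-detectability is in coNP exactly when the connected width is bounded.
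2. We bound the detection delay by $(L+2)n^{c+1}$ and show that the exponent is optimal. On every hereditary class of unbounded connected width, the delay can be exponential in a positive power of the input size.

| class | example | co-detectability | co-diagnosability, co-predictability |
|---|---|---|---|
| $\mathrm{sz}<\infty$ | boundedly many observers | NL-complete | NL-complete |
| $\mathrm{sz}=\infty$, $w<\infty$ | nested observers | coNP-complete | NL-complete |
| $w=\infty$, $c<\infty$ | disjoint event sets | coNP-complete | PSPACE-complete |
| $c=\infty$ | neighbours on a line share events | PSPACE-complete | PSPACE-complete |

**Table 1.** Complexity over a nontrivial hereditary class of architectures (Theorem 8).

Section 2 introduces automata, architectures and the concurrent composition. Section 3 contains the main results, and Section 4 concludes.

## 2 Preliminaries

We write $[a,b]$ for the set of integers from $a$ to $b$, $\epsilon$ for the empty word, and $\sqsubset$ for the prefix relation.

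### 2.1 Finite-state automata

A *finite-state automaton* (FSA) is a tuple $\mathcal S=(X,T,X_0,\delta,\Sigma,\ell)$ with states $X$, events $T$, initial states $X_0$, transitions $\delta\subseteq X\times T\times X$, outputs $\Sigma$, and a labeling $\ell:T\to\Sigma\cup\{\epsilon\}$. We put $n=|X|$. An event $t$ is *observable* if $\ell(t)\ne\epsilon$.

A *run* is a finite or infinite path from an initial state, and its event sequence is said to be *generated*. A state is *live* if an infinite path starts at it.

Observer $i\in[1,L]$ *sees* a set $T_i$ of observable events. Put $O_i(t)=\ell(t)$ for $t\in T_i$ and $O_i(t)=\epsilon$ otherwise, and extend $O_i$ to sequences. The *estimate* $\mathcal M_i(\sigma)$ is the set of last states of finite runs whose event sequence $s$ has $O_i(s)=\sigma$. The *audience* of an event $t$ is $I(t)=\{i: t\in T_i\}$.

An *instance* is an FSA together with its observers. It is *plain* if the FSA is deterministic, has one initial state, has no deadlock and no cycle of unobservable events, and satisfies $\ell(t)=t$ for all observable $t$. Our upper bounds hold for all instances, and all instances we construct are plain.

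### 2.2 Architectures

An *architecture* is a finite nonempty set of observers with a family of nonempty subsets, called *channels*. The channels of an instance are the nonempty sets among

- the audiences $I(t)$, and
- the symmetric differences $I(t)\triangle I(t')$, where $O_j(t)=O_j(t')\neq\epsilon$ for some $j$.

A channel of the second kind consists of the observers that distinguish two events which another observer confuses. Plain instances have none of these.

Write $i\preceq j$ if every channel containing $i$ contains $j$. This is a preorder. Two distinct observers are *adjacent* if they lie in a common channel. The three parameters are as follows.

- The *size* $\mathrm{sz}$ is the number of equivalence classes of $\preceq$.
- The *width* $w$ is the largest cardinality of an antichain.
- The *connected width* $c$ is the largest cardinality of an antichain that induces a connected subgraph of the adjacency graph.

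For a set $Z$ of observers, $\max Z$ denotes a set of representatives of its maximal equivalence classes. It is an antichain, and every member of $Z$ is below one of its members.

**Proposition 1.** *If $i\preceq j$, then $T_i\subseteq T_j$, and $O_j(s)=O_j(s')$ implies $O_i(s)=O_i(s')$ for all $s,s'\in T^*$.*

*Proof.* The channels of the first kind give $T_i\subseteq T_j$. If $O_j(t)=O_j(t')\ne\epsilon$, then $\ell(t)=\ell(t')$ and $j\notin I(t)\triangle I(t')$. Hence $i\notin I(t)\triangle I(t')$, and $O_i(t)=O_i(t')$. So $O_i(s)$ can be computed letter by letter from $O_j(s)$. ∎

A class $\mathcal K$ of architectures is *hereditary* if it is closed under renaming observers, deleting channels, and deleting observers. A deleted observer is removed from all channels, and empty channels are discarded. Deleting observers changes neither $\preceq$ nor adjacency among the remaining ones.

The class is *nontrivial* if some member has a channel. We write $\mathrm{sz}(\mathcal K)$, $w(\mathcal K)$, $c(\mathcal K)$ for the suprema over $\mathcal K$. In a problem *over $\mathcal K$*, the architecture of the input is promised to lie in $\mathcal K$. We use logspace reductions for NL and polynomial-time reductions otherwise.

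**Example 1.** If the sets $T_i$ are pairwise disjoint, all channels are singletons. Such architectures form a hereditary class with $c=1$ and $w=\infty$. It contains the architecture $P_m$ on $[1,m]$ with channels $\{1\},\dots,\{m\}$.

The *nested* architectures, in which any two observers are comparable, form a hereditary class with $w=1$ and $\mathrm{sz}=\infty$. It contains the architecture $N_m$ on $[1,m]$ with channels $[i,m]$, $i\in[1,m]$.

A *guarded network of order $m\ge2$* is an architecture on $[0,m]$ whose observers are pairwise incomparable, together with

- a sequence $i_0,\dots,i_R=i_0$ in $[1,m]$ that visits all of $[1,m]$ and has $i_{r-1}\ne i_r$, and
- channels $C_r\supseteq\{i_{r-1},i_r\}$, $r\in[1,R]$, such that the *guard* $0$ lies in all of them or in none.

**Proposition 2.** *Let $\mathcal K$ be hereditary.*

*(a) If $\mathrm{sz}(\mathcal K)=\infty$ and $w(\mathcal K)<\infty$, then $\mathcal K$ contains every $N_m$.*

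*(b) If $w(\mathcal K)=\infty$ and $c(\mathcal K)<\infty$, then $\mathcal K$ contains every $P_m$.*

*(c) If $c(\mathcal K)=\infty$, then for every $m\ge2$ a guarded network of order $m$ in $\mathcal K$ can be computed in time polynomial in $m$.*

*Proof.* (a) By Dilworth's theorem, some member contains a strict chain $0\prec1\prec\dots\prec m$. Delete the other observers. Channels are upward closed, so a channel containing $i$ but not $i-1$ equals $[i,m]$. Now delete $0$.

(b) There are antichains with arbitrarily many connected components. Keep one observer from each of $m$ components. Each lies in some channel, because it is incomparable with another observer, and no two are adjacent.

(c) Call a member of $\mathcal K$ *free* if its observers form an antichain. We use Ramsey's theorem [14]: if the triples of a sufficiently large set are coloured with a fixed number of colours, some subset of any prescribed size is monochromatic.

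*Case 1: free members have arbitrarily large channels.* Restrict such a member to a large channel, and order its observers linearly. For all $i\ne j$, fix a channel $C_{ij}$ containing $i$ but not $j$. Colour each triple with the six bits that tell, for each arrangement $(i,j,h)$ of it, whether $h\in C_{ij}$.

Some one colour has monochromatic sets of every size. Take such a set of size $m+1$, and keep only the full channel and the channels $C_{ij}$ with $i,j$ in the set. The result is free, and it is described explicitly by $m$ and the colour. Use the sequence $1,2,\dots,m,\dots,2,1$, with the full channel as every $C_r$.

*Case 2: channels of free members have at most $d$ elements.* Every sufficiently large connected graph contains an induced path, an induced star, or a clique of any prescribed size [7, Proposition 9.4.1]. So one of these shapes occurs, in every size, as the adjacency graph of a free member. For paths and stars, every edge is then a channel.

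For cliques, fix a channel containing each pair. Call a triple bad if one of its members lies in the channel fixed for the other two. A set of $q$ observers has at most $(d-2)\binom q2$ bad triples, which is less than $\binom q3$ for large $q$. By Ramsey's theorem there are arbitrarily large sets without bad triples. After restricting to such a set, every pair is a channel.

For paths and cliques, keep the edges of a path on $m+3$ observers as the only channels, and delete its two ends and all observers off the path. This leaves the channels
$$\{0\},\ \{0,1\},\ \{1,2\},\ \dots,\ \{m-1,m\},\ \{m\}.$$
Use the sequence $1,2,\dots,m,\dots,2,1$.

For stars, name the centre $1$ and the leaves $0,2,\dots,m$. Each leaf $i$ lies in a channel avoiding the centre, and this channel must be $\{i\}$. Keep the channels $\{i\}$ and $\{1,i\}$ for all leaves $i$. Use the sequence $1,2,1,3,\dots,1,m,1$.

In both architectures, the channels containing an observer intersect in that observer alone, so the observers are pairwise incomparable. The two-element channels along the sequence avoid $0$. ∎

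### 2.3 Concurrent composition

We use the concurrent composition of [17], restricted to a set $J$ of observers and with their invisible moves contracted. The graph $\mathrm{CC}_J$ has vertices $(x,(y_j)_{j\in J})\in X\times X^J$. It has an edge labeled $t$ from $(x,(y_j))$ to $(x',(y'_j))$ if $(x,t,x')\in\delta$ and, for every $j\in J$,

- if $t\notin T_j$, then $y_j'=y_j$;
- if $t\in T_j$, then some path from $y_j$ to $y_j'$ has an event sequence $v$ with $O_j(v)=O_j(t)$.

A vertex is *initial* if $x\in X_0$ and $y_j\in\mathcal M_j(\epsilon)$ for all $j\in J$. We call the $j$-component of a walk from an initial vertex a *shadow* for $j$. Cutting runs into segments with one output each gives the following.

**Proposition 3.** *A finite run with event sequence $s$ has a shadow for $j$ ending in $y$ if and only if $y\in\mathcal M_j(O_j(s))$. Shadows for different observers can be chosen independently.*

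## 3 Main results

### 3.1 Co-detectability

#### 3.1.1 Formulation

**Definition 1** ([17]). An instance is *co-detectable* if there is $k\in\mathbb N$ such that, for every generated infinite event sequence $s$,
$$(\exists i\in[1,L])(\forall\sigma\sqsubset O_i(s))\ \big[\,|\sigma|\ge k\implies|\mathcal M_i(\sigma)|=1\,\big].$$
The least such $k$ is its *delay*.

Consider a run $x_0\xrightarrow{t_1}x_1\cdots\xrightarrow{t_N}x_N$. Observer $i$ is *uncertain at position $p$* if $|\mathcal M_i(O_i(t_1\cdots t_p))|>1$. It is *$k$-uncertain* on the run if this happens at some $p$ with $|O_i(t_1\cdots t_p)|\ge k$. A *$k$-witness* is a finite run that ends in a live state and on which every observer is $k$-uncertain. The positions may differ between observers. Negating Definition 1 gives the following.

**Proposition 4.** *An instance is co-detectable with delay at most $k$ if and only if it has no $k$-witness.*

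#### 3.1.2 Equivalent condition

Fix an instance of connected width at most $c$, and put
$$V=n^{c+1},\qquad K=(L+2)V.$$

**Theorem 1.** *The following are equivalent.*

*(i) The instance is not co-detectable.*

*(ii) There is a $K$-witness.*

*(iii) There is a $K$-witness of length at most $3L^2K^2$.*

*In particular, a co-detectable instance has delay at most $(L+2)n^{c+1}$.*

The proof uses two facts. The first follows from Proposition 1 and the second from the definition of the estimate.

- **(U1)** If $i\preceq j$ and $j$ is uncertain at $p$, then so is $i$.
- **(U2)** If $x_{p-1}\ne x_p$ and $i$ does not see $t_p$, then $i$ is uncertain at $p$.

**Lemma 1.** *Let $\pi$ be a walk in an event-labeled digraph with at most $V$ vertices, and let $H$ be the subgraph formed by its edges. Let $F$ be the set of observers that see an edge on a cycle of $H$. Then every observer that sees at least $V$ steps of $\pi$ lies in $F$.*

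*Moreover, for every $\kappa\ge1$, there is a walk $\pi'$ in $H$ with the same endpoints and of length at most $3\kappa LV$ such that each observer in $F$ sees at least $\kappa$ steps of $\pi'$, and each other observer has the same observation along $\pi'$ as along $\pi$.*

*Proof.* The walk passes through the strongly connected components of $H$ in order and never returns to one. Observers outside $F$ see only steps between components, and there are fewer than $V$ of these.

Keep these steps, and replace the part inside each component by a simple path with the same endpoints. This gives a walk of length less than $V$. For each $i\in F$, some component has a closed walk of length at most $2V$ through its entry vertex and through an edge seen by $i$. Insert $\kappa$ copies of it. The total length is at most $V+2\kappa LV$. ∎

**Lemma 2.** *Let $\rho$ be a finite run ending in a live state, on which each observer $i$ is $k_i$-uncertain, and let $\kappa\ge1$. Call a finite run admissible if it ends in a live state and each $i$ is $\min(k_i,\kappa)$-uncertain on it.*

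*(a) If $k_h\ge K$, there is an admissible run on which $h$ is $\kappa$-uncertain.*

*(b) If $\rho$ is longer than $3\kappa L^2K$, there is a shorter admissible run.*

*Proof.* Choose a position $p_i$ at which $i$ is uncertain after at least $k_i$ outputs. Truncate $\rho$ at $\max_ip_i$. The last state is still live. Since some observer is uncertain, $n\ge 2$ and $V>1$.

Let $q$ be the last position with $x_{q-1}\ne x_q$, or $q=0$ if there is none. Cut $\rho$ at all $p_i$ and, if $q>0$, at $q-1$ and $q$. This gives at most $L+2$ *pieces*. An observer $i$ is *active* in a piece if $p_i$ is at or after its end. Otherwise $p_i$ is at or before its beginning. The one-step piece from $q-1$ to $q$ will not be changed.

*Step 1: blocks.* We divide every other piece into at most $L$ *blocks*, so that each active observer sees events in at most one block of the piece. To each block we attach a set $J$ of at most $c$ active observers with the following property.

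> (∗) If an active observer $i$ sees an event of the block, then either $i\preceq j$ for some $j\in J$, or the block precedes the step $t_q$ and $i$ does not see $t_q$.

Let $Z$ be the set of observers active in the piece.

A piece before the step $t_q$ is a single block, with $J=\max(Z\cap I(t_q))$. This set is empty or is an antichain inside one channel. Hence $|J|\le c$, and (∗) holds.

A piece after position $q$ consists of self-loops at one state. Let $J_1,\dots,J_r$ be the connected components of the antichain $\max Z$. Each has at most $c$ members. Delete from the piece all events seen by no active observer. Every remaining event is seen by a member of $\max Z$. The members that see it are pairwise adjacent, so they lie in one component, to which we assign the event.

Each active observer is below a member of some $J_a$, and then it sees only events assigned to $J_a$. Sort the events of the piece by component, preserving their order within each component. Since they are self-loops at one state, the result is a run. No active observer's observation changes, and inactive observers are unaffected up to their positions $p_i$. The events assigned to $J_a$ form a block with $J=J_a$, and (∗) holds.

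*Step 2: replacing a block.* Fix a block of the rearranged run, with its set $J$. For each $j\in J$, Proposition 3 gives a shadow up to $p_j$ that ends in a state other than $x_{p_j}$. Along the block, the run and these shadows form a walk $\pi$ in $\mathrm{CC}_J$, which has at most $V$ vertices. Replace $\pi$ by the walk $\pi'$ of Lemma 1, and shift later positions accordingly.

We obtain a run with the same last state. Every $j\in J$ still has a shadow with the same final state, so it is still uncertain at $p_j$. Now consider any observer $i$.

- If $i$ is inactive, the run up to $p_i$ is unchanged.
- If $i$ is active and $i\notin F$, its observation up to $p_i$ is unchanged.
- If $i$ is active and $i\in F$, it receives at least $\kappa$ outputs in the new block. By (∗), (U1) and (U2), it is uncertain at some $p_j$ with $j\in J$, or at $q$. That position is at or after the end of the block, so $i$ is $\kappa$-uncertain.

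Thus the new run is admissible.

*Step 3: choosing the block.* For (a), observer $h$ sees at least $K/(L+2)=V$ events in some piece in which it is active. This is not the one-step piece, so these events lie in one block. For that block $h\in F$, and Step 2 applies.

For (b), we are done if truncation or Step 1 shortened the run. Otherwise the run consists of at most $L(L+2)$ parts, counting the one-step piece. So some block is longer than $3\kappa LV$, and Step 2 shortens it. ∎

*Proof of Theorem 1.* Proposition 4 gives (i)⇒(ii), and (iii)⇒(ii) is trivial. Assume (ii). For any $\kappa\ge K$, applying Lemma 2(a) successively to $h=1,\dots,L$ produces a $\kappa$-witness. This proves (i). Lemma 2(b), applied with $\kappa=K$ to a shortest $K$-witness, proves (iii). ∎

#### 3.1.3 Complexity analysis

Membership in PSPACE is due to [17]. It also follows from the next proof.

**Theorem 2.** *Co-detectability is in PSPACE. Over $\mathcal K$, it is in coNP if $c(\mathcal K)<\infty$, and in NL if $\mathrm{sz}(\mathcal K)<\infty$.*

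*Proof.* If $c(\mathcal K)<\infty$, the witness in Theorem 1(iii) has polynomial length. It can be checked in polynomial time by computing all estimates along it.

In general, apply Theorem 1 with $c=L$. Guess a walk from an initial vertex of $\mathrm{CC}_{[1,L]}$ one step at a time, and count each observer's outputs up to $K$. Discard the shadow for $i$ once its count is $K$ and $y_i\ne x$. Accept when all shadows are discarded and $x$ is live. This recognizes the complement in nondeterministic polynomial space, and Savitch's theorem applies.

Equivalent observers see the same events, so duplicates can be ignored. If $\mathrm{sz}(\mathcal K)<\infty$, boundedly many observers remain and the procedure uses logarithmic space. Finally, NL is closed under complement [9]. ∎

**Theorem 3.** *Co-detectability of plain instances is coNP-hard over $\{N_m:m\ge2\}$ and over $\{P_m:m\ge2\}$.*

*Proof.* In both architectures the channels are $E_1,\dots,E_m$ with $i\in E_i\subseteq[i,m]$, and we use nothing else. We reduce CNF satisfiability [4] to the negation of co-detectability. Take a formula with $v\ge1$ variables and $m\ge2$ nonempty clauses.

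For $i\in[1,m]$, introduce the following events with audience $E_i$: an event $e_i$, events $b_{j,i}$ for $1\le j<i$, and events $a_{r,0,i},a_{r,1,i}$ for $r\in[1,v]$. Add unobservable events $u_0,\dots,u_m$. Encode an assignment $\alpha\in\{0,1\}^v$ by
$$z(\alpha)=\prod_{r=1}^v\prod_{i=1}^m a_{r,\alpha_r,i}.$$
Every observer can recover $\alpha$ from its view of $z(\alpha)$.

For $j\in[1,m]$, let $B_j$ be an acyclic deterministic automaton whose maximal paths all end in one state $y_j$ and spell exactly the words $z(\alpha)$ with $\alpha$ satisfying clause $j$. It needs only $O(vm)$ states. These store the position, the value of the current variable, and whether the clause is already satisfied. Define $B_0$ and $y_0$ in the same way, allowing all assignments.

From a new initial state, $u_0$ leads to $B_0$, and a path spelling $u_jb_{j,j+1}\cdots b_{j,m}$ leads to $B_j$ for $j\ge1$. Put self-loops $e_1,\dots,e_m$ on $y_0$, and the single self-loop $e_j$ on $y_j$ for $j\ge1$. The instance is plain.

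Suppose that $\alpha$ satisfies the formula. Consider the run
$$u_0\,z(\alpha)\,e_m^ke_{m-1}^k\cdots e_1^k.$$
At the end of $e_j^k$, observer $j$ has the same observation as on $u_jb_{j,j+1}\cdots b_{j,m}z(\alpha)e_j^k$. So it cannot tell $y_0$ from $y_j$. The run is a $k$-witness for every $k$.

Suppose that the formula is unsatisfiable, and let $k=vm+m$. An observation of length at least $k$ contains some $e_i$, so its estimate is a subset of $\{y_0,\dots,y_m\}$. A $k$-witness would therefore end in one of these states. There are three cases.

- *The run reaches $y_0$ through $z(\alpha)$.* Choose a clause $j$ that $\alpha$ violates, and consider observer $j$ after at least $k$ outputs. It excludes $y_h$ for $1\le h<j$, because it has not seen $b_{h,j}$. It excludes $y_h$ for $h>j$, because it has seen an $e$-event and cannot see $e_h$. It excludes $y_j$, because it knows $\alpha$. So it is not $k$-uncertain.
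- *The run reaches $y_j$ with $1\le j<m$.* Observer $m$ has seen $b_{j,m}$, so it is not $k$-uncertain.
- *The run reaches $y_m$.* Observer $1$ receives fewer than $k$ outputs.

Hence there is no $k$-witness. ∎

**Remark 1.** In $N_m$, observer $m$ sees every observable event. The preprint of [17] states that co-detectability then coincides with strong detectability. Only one implication holds. For an unsatisfiable formula, our instance is co-detectable. Yet observer $m$ stays uncertain along $u_0z(\alpha)e_m^\omega$ whenever $\alpha$ satisfies clause $m$.

The remaining constructions use *selection words*. Suppose that the observers of an architecture are pairwise incomparable. For an observer $j$, let $\beta_j$ consist of a fresh unobservable event followed by one fresh event with audience $C$ for each channel $C\not\ni j$. Observer $j$ sees nothing of $\beta_j$. Every other observer sees at least one of its events.

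A *token system* on a guarded network consists of a token with values in a finite set $Q$, cells $\gamma_1,\dots,\gamma_m$ with values in a finite set $\Gamma$, initial values for all of these, and partial maps
$$\varphi_1,\dots,\varphi_R:Q\times\Gamma\to Q\times\Gamma.$$
Its steps are numbered cyclically by $1,\dots,R$, and one cycle is a *round*. Step $r$ applies $\varphi_r$ to the token and the cell $\gamma_{i_r}$. If the value is undefined, the system stops.

**Lemma 3.** *From a token system, one can construct in polynomial time a plain instance, all of whose channels are channels of the network, with the following properties.*

*(a) If the system completes $k\ge1$ rounds, the instance has a $k$-witness.*

*(b) If the system stops, the instance is co-detectable.*

*For a fixed network and a fixed $Q$, the instance has $O(|\Gamma|)$ states.*

*Proof.* Add an unused token value on which every $\varphi_r$ acts as the identity. Its only purpose is to prevent deadlocks. Introduce events $t_{r,q}$ with audience $C_r$, for $r\in[1,R]$ and $q\in Q$. Introduce also an event $e$ whose audience is some channel containing $0$. Call all of these *working events*. The *trace* of the token system is the sequence in which $t_{r,q}$ records a step $r$ performed with incoming token $q$.

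For $j\in[1,m]$, the automaton $B_j$ has states $(\gamma,\mathrm{idle})$, and states $(\gamma,r,q)$ for those $r$ with $i_{r-1}=j$. Its transitions are:

- $(\gamma,r,q)\xrightarrow{t_{r,q}}(\gamma,\mathrm{idle})$;
- $(\gamma,\mathrm{idle})\xrightarrow{t_{r,q}}(\gamma',r+1,q')$, if $i_r=j$ and $\varphi_r(q,\gamma)=(q',\gamma')$, where $R+1$ means $1$;
- a self-loop $t_{r,q}$ at every state, if $j\in C_r\setminus\{i_{r-1},i_r\}$.

Each $B_j$ starts with the initial value of its cell. It starts idle, except that $B_{i_0}$ starts with step $1$ and the initial token. Each $B_j$ is deterministic and uses only events seen by $j$.

We claim that a word $z$ of $t$-events is a prefix of the trace if and only if $B_j$ can read $O_j(z)$ for every $j\in[1,m]$. Indeed, by induction, after a prefix of the trace the automata store the current cells. Exactly one of them is not idle, and it stores the next step $r$ and the token $q$. An event $t_{r',q'}$ can be read by $B_{i_{r'-1}}$ only if $(r',q')=(r,q)$. The event $t_{r,q}$ can be read by $B_{i_r}$ exactly when the step is defined, and the other automata never block it. This proves the claim.

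Now take a state $x$ with a self-loop for every working event, and let $B_0$ be a second copy of it. From a new initial state, an unobservable event $u$ leads to $x$, and a path spelling $\beta_j$ leads to $B_j$ for each $j\in[0,m]$. The instance is plain.

Consider a run starting with $u$, at a position where $j$ has seen a working event. The selection words exclude every $B_h$ with $h\ne j$. So $j$ is uncertain exactly when $B_j$ can read its observation.

(a) Let $z$ be the trace of $k$ rounds. Every $j\in[1,m]$ is uncertain after $uz$ and has received at least $k$ outputs. The same holds for the guard after $uze^k$. So $uze^k$ is a $k$-witness.

(b) Let the trace have length $N$, let the network have $d$ channels, and put $k=N+d+1$. Suppose that a $k$-witness exists, with positions $p_j$.

Assume first that it starts with $u$. Let $z$ be the sequence of working events up to $\min_{j\in[1,m]}p_j$. Each $B_j$ with $j\ge1$ reads $O_j(z)$, since it reads an extension of this word. In particular, none of these observers sees an $e$ in $z$. By the claim, deleting the $e$'s from $z$ leaves a prefix of the trace. So the observer attaining the minimum has at most $N$ outputs at its position, a contradiction.

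Assume now that the witness starts with $\beta_j$. An observer other than $j$ with at least $k$ outputs has seen an event of $\beta_j$ and a working event. It therefore knows that the state lies in $B_j$. If $j=0$, observer $1$ then knows the state. If $j\ge1$, the guard sees either none or all of the events of $B_j$. In the first case it never receives $k$ outputs. In the second it knows the state, because $B_j$ is deterministic. Each case contradicts the definition of a witness. ∎

**Theorem 4.** *If $\mathcal K$ is hereditary and $c(\mathcal K)=\infty$, then co-detectability of plain instances is PSPACE-hard over $\mathcal K$.*

*Proof.* Fix a deterministic Turing machine that always halts, never leaves the cells of its input, and accepts a PSPACE-complete language. Such a machine exists by padding. Given an input of length $m\ge2$, compute a guarded network of order $m$ by Proposition 2(c).

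The cells hold the tape, and the token holds the control state and the head position. In an accepting state, $\varphi_r$ is the identity. In a rejecting state, it is undefined. In any other state, it performs one move if the head is at cell $i_r$, and is the identity otherwise.

Until the machine halts, every round performs at least one move. So the token system stops exactly when the machine rejects. By Lemma 3, this happens exactly when the constructed instance is co-detectable. Since PSPACE is closed under complement, the theorem follows. ∎

Next we show that the connected width also governs the delay from below. These bounds need no complexity assumption.

**Theorem 5.** *There are infinite families of plain co-detectable instances as follows, where the implied constants may depend on the family.*

*(a) For every $c\ge1$: with $c$ observers, connected width $c$, and delay $\Omega(n^{c+1})$.*

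*(b) For every integer $c\ge4$ and every hereditary $\mathcal K$ with $c(\mathcal K)\ge c$: over $\mathcal K$, with a fixed number of observers and delay $\Omega(n^{\lfloor c/2\rfloor})$.*

*(c) For every hereditary $\mathcal K$ with $c(\mathcal K)=\infty$: over $\mathcal K$, with size polynomial in a parameter $m$ and delay at least $2^m$.*

*Proof.* (a) Take the channel $[1,c]$ and, if $c\ge2$, the channels $[1,c]\setminus\{j\}$. For $r\ge1$ and $j\in[0,c]$, put $n_j=1+(j+1)r\,c!$. These numbers are pairwise coprime, since a prime dividing two of them would divide $r\,c!$. Let $P=\prod_jn_j$.

Introduce events $a_0,\dots,a_c$ seen by everyone. Let $B_j$ count modulo $n_j$, starting at $0$. Every event adds one, except that $a_j$ is disabled at $-1$. At a given time, some letter can be read by all of $B_0,\dots,B_c$ exactly when some counter is not $-1$. Hence the longest word readable by all of them has length $P-1$.

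From the initial state, let an unobservable event $u$ lead to $B_0$, and let $\beta_j$ lead to $B_j$ for $j\ge1$. After $uz$ with $z\ne\epsilon$, observer $j$ is uncertain exactly when $B_j$ reads $z$. So there is a $(P-1)$-witness, and no $P$-witness starts with $u$.

After $\beta_jz$ with $z\neq\epsilon$, every observer other than $j$ knows the state. If $c=1$, the only observer is uncertain there only when $B_0$ also reads $z$. So there is no $P$-witness at all. The delay is $P\ge r^{c+1}$, while $n=O(r)$.

(b), (c) On a guarded network of order $m$, a token system can count in base $p$. The cells are digits, initially $0$, and the token is a carry, initially $1$. In each round, the first step reaching a cell adds the carry to it and passes on the new carry. Step $R$ also inspects the final carry. It is undefined if that carry is $1$, and otherwise resets it to $1$.

This system completes $p^m-1$ rounds and stops. By Lemma 3, we get a co-detectable instance with delay at least $p^m$. Taking $p=2$ and using Proposition 2(c) proves (c).

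For (b), put $h=\lfloor c/2\rfloor$. Since $n=O(p)$ on a fixed network, it suffices to find one guarded network of order at least $h$ in $\mathcal K$. Restrict a member of $\mathcal K$ to a connected antichain with at least $c$ observers. If some channel has more than $h$ members, restrict to that channel.

Otherwise, start with one channel. Repeatedly add a channel that meets and enlarges the current union $U$, until $|U|\ge h$. At that point $|U|\le2h-1<c$. Keep $U$ and one observer outside it, which serves as the guard. The chosen channels connect $U$ and avoid the guard. ∎

**Remark 2.** In Definition 1, an observer with fewer than $k$ outputs satisfies the condition vacuously. One may prefer to consider only those sequences of which every observer sees infinitely many events. Theorems 1–5 also hold for that variant.

To see this, call a state live if a path with that property starts at it. Liveness is still inherited by predecessors and testable in NL, which is all that the upper bounds use. In the lower bounds, every witness we exhibited still ends in a live state, and no new witness arises.

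### 3.2 Co-diagnosability and co-predictability

#### 3.2.1 Formulation

An instance now includes a set $T_f\subseteq T$ of faulty events. We use the formulations of [17].

**Definition 2.** An instance is *co-diagnosable* if there is $k$ with the following property. For every generated $ss'$ with $s\in T^*T_f$ and $|s'|\ge k$, there is an observer $i$ such that every generated $s''$ with $O_i(s'')=O_i(ss')$ contains a fault.

**Definition 3.** An instance is *co-predictable* if there is $k$ with the following property. For every generated $s\in T^*T_f$, there are a fault-free prefix $s'\sqsubset s$ and an observer $i$ such that, whenever $vv'$ is generated, $v$ is fault-free, $O_i(v)=O_i(s')$ and $|v'|\ge k$, the word $v'$ contains a fault.

With one observer, the latter is the predictability of [8].

#### 3.2.2 Equivalent condition

Let $\mathrm{CC}^{\mathsf n}_J$ be defined as $\mathrm{CC}_J$, except that the shadows use only fault-free paths, including the paths that lead to their first states.

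**Proposition 5.** *Let $J=\max[1,L]$.*

*(a) Co-diagnosability fails if and only if some walk in $\mathrm{CC}^{\mathsf n}_J$ from an initial vertex takes a faulty edge and then reaches a cycle.*

*(b) Co-predictability fails if and only if some fault-free walk in $\mathrm{CC}^{\mathsf n}_J$ from an initial vertex reaches a vertex $(x,(y_j))$ such that a fault is enabled at $x$ and an infinite fault-free path starts at every $y_j$.*

*Proof.* If $i\preceq j$ and $i$ meets the requirement in Definition 2 or 3, then so does $j$, by Proposition 1. So the observers outside $J$ can be deleted. For the remaining instance, the statements are Theorems 5 and 7 of [17], with the invisible moves of the shadows contracted. ∎

#### 3.2.3 Complexity analysis

**Theorem 6.** *If $w(\mathcal K)<\infty$, then co-diagnosability and co-predictability over $\mathcal K$ are in NL.*

*Proof.* The relation $\preceq$, and hence $J$, can be computed in logarithmic space. Since $|J|\le w(\mathcal K)$, the conditions of Proposition 5 can be checked by nondeterministic search in logarithmic space. Now use closure of NL under complement. ∎

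The next proof adapts the reductions of [3, 17] to an arbitrary antichain of observers.

**Theorem 7.** *If $\mathcal K$ is hereditary and $w(\mathcal K)=\infty$, then co-diagnosability and co-predictability of plain instances are PSPACE-hard over $\mathcal K$.*

*Proof.* It is PSPACE-complete to decide whether complete deterministic finite automata $A_1,\dots,A_m$, $m\ge2$, over an alphabet $\Delta$ accept a common word [10]. By Proposition 2(b) or (c), we can compute in polynomial time a member of $\mathcal K$ consisting of $m$ pairwise incomparable observers. Let its channels be $D_1,\dots,D_d$.

For each $a\in\Delta\cup\{\sharp,\natural\}$, put $g(a)=a^{(1)}\cdots a^{(d)}$, where $a^{(r)}$ is a fresh event with audience $D_r$. Every observer sees part of each $g(a)$, so it can recover a word $z$ from its view of $g(z)$.

The *main branch* starts with an unobservable event $u$. This leads to a state with a cycle spelling $g(a)$ for each $a\in\Delta$. From that state, a path spelling $g(\sharp)f$ leads to a cycle spelling $g(\natural)$. The event $f$ is unobservable and is the only fault.

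*Branch $j$* starts with $\beta_j$. This leads to a copy of $A_j$ in which each transition $a$ is replaced by a path spelling $g(a)$. From each accepting state, a path spelling $g(\sharp)$ leads to a cycle spelling $g(\natural)$. The instance is plain.

Suppose that all $A_j$ accept $z$. For every $k$, observer $j$ confuses $u\,g(z\sharp)f\,g(\natural)^k$ with the fault-free sequence $\beta_j\,g(z\sharp)g(\natural)^k$. So co-diagnosability fails. Observer $j$ also confuses each prefix of $u\,g(z\sharp)$ with a prefix of $\beta_jg(z\sharp)$, which has arbitrarily long fault-free continuations. So co-predictability fails.

Suppose that there is no common word. A generated sequence ending in a fault has the form $u\,g(z\sharp)f$. Choose $j$ such that $A_j$ rejects $z$. Every run whose observation by $j$ begins with $O_j(g(z\sharp))$ lies in the main branch. Indeed, the selection words exclude the branches $h\ne j$, and branch $j$ cannot start $g(\sharp)$ after $g(z)$.

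In the main branch, a fault-free sequence containing a $\sharp$-event is always followed by $f$ within $d$ events. Within $d$ events after $f$, observer $j$ sees a $\natural$-event, and in the main branch this proves that $f$ has occurred. So both properties hold with $k=d$. ∎

### 3.3 The classification

**Theorem 8.** *For every nontrivial hereditary class $\mathcal K$, the complexity of the three verification problems over $\mathcal K$ is as in Table 1.*

*Proof.* Since $c\le w\le\mathrm{sz}$, exactly one row applies. The upper bounds are Theorems 2 and 6, together with the PSPACE bounds for co-diagnosability and co-predictability [17, Theorems 6 and 8].

The class contains all architectures with one observer, for which the three problems are NL-hard [12; 2; 17, Theorem 9]. Proposition 2(a), (b) and Theorem 3 give coNP-hardness in the second and third rows. Theorems 4 and 7 give the PSPACE lower bounds. ∎

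## 4 Conclusion

We classified co-detectability, co-diagnosability and co-predictability over all nontrivial hereditary classes of architectures. The coNP lower bound of [17] is the exact complexity of co-detectability when the size is unbounded and the connected width is bounded. The PSPACE upper bound is exact when the connected width is unbounded. The same boundary separates polynomial from superpolynomial detection delays.

Although one method verifies all three properties, their difficulty has different sources. Each observer counts its own outputs, so a less informed observer cannot be discarded in state inference. This makes co-detectability harder than the two fault properties for nested observers, unless NL = NP. A missed change of state already makes an observer uncertain. This makes co-detectability easier than they are for observers with disjoint event sets, unless NP = PSPACE.

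The exact degree of the worst-case delay for an individual architecture remains open.
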